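# On the Delay of Network Coding over Line Networks with Several Receivers

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a line of erasure links with one receiver and a unique worst link, network coding delivers a batch of $n$ packets without feedback in the min-cut time plus a bounded expected excess. We ask whether this survives when some packets are addressed to intermediate nodes. We consider linear codes without feedback that cut each packet into a fixed number $k$ of pieces. For two hops, with the first link the unique bottleneck, we show that the least excess delay is bounded, $\Theta(n^{1/4})$, $\Theta((n\ln n)^{1/4})$ or $\Theta(\sqrt n)$. The case is decided by the ratio of the link capacities and by the far receiver's share of the batch, rounded up to a multiple of $1/k$. In the third case we find the leading constant. For lines of any fixed length with a unique bottleneck, we give a necessary and sufficient condition for bounded excess delay. The lower bounds hold over every field, and the matching codes use large fields.

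## I. Introduction

Coding at intermediate nodes achieves the capacity of a lossy line network without link-level acknowledgments [3], [4]. For a finite batch one also wants to know the *delay function*, which is the expected completion time minus the min-cut time.

Dikaliotis, Dimakis, Ho and Effros [1] showed that the delay function of a line with a unique worst link is bounded in the batch size $n$. Over a large field, ordinary random linear coding attains the same delay as hop-by-hop retransmission with perfect feedback. In [2] they extended boundedness to unicast networks with a unique minimum cut. With identical links the delay function grows as $\sqrt n$ [4]. Upper bounds for binary codes appear in [5], and lines with several sources are analyzed in [6], [7]. All of these delay results concern a single receiver.

Here we determine how far the boundedness theorem of [1] extends when the packets have different destinations. Consider $\ell$ links with erasure probabilities $p_i\in(0,1)$, and put $a_i=1-p_i$. Of the $n$ packets, $m_i=\lfloor\alpha_i n\rfloor$ must cross link $i$, where $1=\alpha_1\ge\dots\ge\alpha_\ell>0$. We assume throughout that a single link $\star$, the *bottleneck*, maximizes $\alpha_i/a_i$.

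A linear code has *dimension* $k$ if it cuts each packet into $k$ pieces and transmits $k$ linear combinations of pieces per slot. The scalar codes of [1] have $k=1$. Let $T_n$ be the time at which every node can decode its own packets, and define

$$
D_k(n)=\inf\,\mathbb E T_n-\frac{m_\star}{a_\star}. \tag{1}
$$

The infimum is over all fields and all linear codes of dimension $k$ without feedback. In asymptotic statements $n\to\infty$, while $k$, $\ell$, the $p_i$ and the $\alpha_i$ are fixed.

**Theorem 1.** *Let $\ell=2$, $\alpha=\alpha_2<1$ and $\theta=a_2/a_1>\alpha$, so that the first link is the unique bottleneck. Put $j=\lceil k\alpha\rceil$.*

1. *If $j/k<\theta$, then $D_k(n)=O(1)$.*
2. *If $j/k>\theta$, then $D_k(n)=\Theta(\sqrt n)$.*
3. *If $j/k=\theta<1$, then $D_k(n)=\Theta(n^{1/4})$.*
4. *If $j/k=\theta=1$, then, with $p=p_1=p_2$,*

$$
D_k(n)=\frac{1+o(1)}{1-p}\left(\frac{8p^3(k\alpha-k+1)}{\pi^2}\,n\ln n\right)^{1/4}.
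$$

Thus every scalar linear code has an unbounded delay function whenever the second link is no more reliable than the first, however lightly that link is loaded. Retransmission with feedback has a bounded delay function in all four cases (Section III-C).

The dependence on $k$ is not monotone. Take $p_1=0.1$ and $p_2=0.5$, and address half of the packets to each receiver. Then $D_k(n)$ has order $\sqrt n$ for $k=1,3,5,7$ and order $n^{1/4}$ for $k=9$. It is bounded for every other $k$.

The criterion for boundedness extends to any number of hops and receivers.

**Theorem 2.** *Consider a line with unique bottleneck $\star$. For $i>\star$ put $j_i=\lceil k\alpha_i/\alpha_\star\rceil$ and $\theta_i=a_i/a_\star$. Then $D_k(n)$ is bounded if and only if*

$$
j_i/k<\theta_i\quad\text{for every }i>\star .
$$

*In all cases $D_k(n)=O(\sqrt n)$. It is $\Omega(\sqrt n)$ if $j_i/k>\theta_i$ for some $i>\star$, and $\Omega(n^{1/4})$ if $j_i/k=\theta_i$ for some $i>\star$.*

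Code dimension is known to affect the solvability of specially constructed lossless networks [8]–[10]. Our converse shares with that work the use of integrality of dimensions. On a line, however, every dimension achieves capacity, and the separation appears in the delay. Our constructions borrow packet splitting from priority encoding [11] and nested coding windows from [12]. The new step is Proposition 2, which applies a standard change of measure to slots selected by the code itself.

Section II defines the model. Sections III and IV prove Theorems 1 and 2, and Section V discusses their scope. Three supporting propositions are proved in the Appendix.

## II. Model

Link $i$ joins node $N^{(i)}$ to node $N^{(i+1)}$, and $N^{(1)}$ is the source. Node $N^{(i+1)}$ wants $m_i-m_{i+1}$ of the packets, where $m_{\ell+1}=0$, and different nodes want different packets. Each link carries one packet per slot. Erasures are independent across links and slots. We write $C_i(v,t]$ for the number of successes on link $i$ in slots $v+1,\dots,t$. A node may use a packet in the slot in which it arrives. Forbidding this only shifts the clocks of the links and changes the delay by at most $\ell-1$.

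A linear combination of the $kn$ pieces is identified with its coding vector in $W=\mathbb F^{kn}$. The source knows $W$, and every other node knows the span of the vectors it has received. A transmitted packet consists of $k$ vectors known to the sender. Their choice may depend on upstream erasures and on shared randomness independent of the erasures. It may not depend on the data, or on erasures of the outgoing link or of later links.

A node can decode when it knows the coordinate subspace of its packets. Coding vectors are conveyed free of charge, and memory is unlimited. The only signal sent upstream is the one that ends the whole batch.

As in [1], [2], our upper bounds use large fields. The codes draw vectors uniformly from prescribed subspaces of $\mathbb F_q^{kn}$. Such a vector avoids a given proper subspace with probability at least $1-1/q$. We calculate as if it always did, and call the vectors *generic*. For fixed $n$, the completion time of each of our codes has an exponential tail uniformly in $q$. The calculation therefore bounds $\limsup_{q\to\infty}\mathbb ET_n$, and hence the infimum in (1).

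We write $z^+=\max(z,0)$ and $z^-=(-z)^+$.

## III. Two-Hop Networks

In this section $a=a_1$, $b=a_2$, $p=p_1$ and $m=m_2$. We call $N^{(2)}$ the relay. Define

$$
\kappa=\frac{k\alpha-j+1}{k-j+1}\in(0,1),\qquad w=\sqrt{\tfrac12\,p\kappa\, n\ln n}.
$$

In this notation, case 4 of Theorem 1 states that $D_k(n)\sim\frac2a\sqrt{pw/\pi}$.

### A. Reduction to the first link

Let $X\subset W$ be the $km$-dimensional subspace wanted by $N^{(3)}$. Let $U_t$ be the span of the source's packet in slot $t$, and let $V_t$ be the space known to the relay after slot $t$. Put

$$
x(t)=\dim(X+V_t)-\dim V_t,\qquad y(t)=kn-\dim(X+V_t).
$$

Thus $x(t)=km-\dim(X\cap V_t)$ counts the dimensions of $X$ that the relay lacks, and $y(t)$ counts those it would still lack if it were given $X$.

Let $\tau_r$ be the time of the $r$th success on link 1, with $\tau_0=0$. Write $x_r=x(\tau_r)$ and $y_r=y(\tau_r)$. Both sequences are non-increasing, each falls by at most $k$ per step, and

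$$
x_{n-u}+y_{n-u}\ge ku. \tag{2}
$$

Let $\rho$ be the least $r$ with $V_{\tau_r}=W$. Then

$$
\rho\ge n,\qquad\text{and}\qquad \rho\ge r+y_r/k\ \text{ whenever }y_r>0. \tag{3}
$$

The second link enters through

$$
\Pi_u=C_2(\tau_{n-u},\tau_n],\qquad H=\max_{0\le u\le n}\,(x_{n-u}-k\Pi_u)\ge0 .
$$

The sequence $\Pi_u$ is a random walk. Its steps have mean $\theta$ and variance $\sigma^2=\theta(1-b)+\theta^2p>0$. Its first $s$ steps are independent of the history up to $\tau_{n-s}$.

**Proposition 1.** *Every code satisfies*

$$
\mathbb ET_n-\frac na\ \ge\ \max\left\{\frac{\mathbb E\rho-n}{a},\ \frac{\mathbb EH}{kb}\right\}. \tag{4}
$$

*If in each slot $t$ the relay sends $k$ generic vectors of $X\cap V_t$, then*

$$
\mathbb ET_n-\frac na\ \le\ \frac{\mathbb E\rho-n}{a}+\frac{\mathbb EH}{kb}+\frac2b. \tag{5}
$$

*Proof.* See the Appendix. ∎

We use two classical facts about random walks. Kingman's inequality [13] says that a walk from zero whose i.i.d. steps have mean $-d<0$ and variance $v$ has expected supremum at most $v/(2d)$. Hence, for a constant $\gamma<k\theta$ and any random variable $\Xi$,

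$$
x_{n-u}\le\gamma u+\Xi\ \ (0\le u\le n)\quad\Longrightarrow\quad \mathbb EH\le\mathbb E\,\Xi+\frac{k^2\sigma^2}{2(k\theta-\gamma)}. \tag{6}
$$

Next suppose $\theta=1$, so that $\sigma^2=2p$, and let $A_s=\max_{0\le u\le s}(u-\Pi_u)$. By the Erdős–Kac theorem [14], $A_s/(\sigma\sqrt s)$ converges in law to the absolute value of a standard normal variable. Doob's inequality bounds its second moment, so its mean converges too:

$$
\mathbb EA_s^2\le 8ps,\qquad \mathbb EA_s=(2+o(1))\sqrt{ps/\pi}. \tag{7}
$$

### B. Proof of Theorem 1: lower bounds

By conditioning on the shared randomness, we may take the $U_t$ to be fixed. All constants below are independent of the code and the field. About $m$ we use only that $m=\alpha n+O(1)$.

The argument rests on a conflict between the two terms of (4). To keep $H$ small, $x$ must be small shortly before the end, so by (2) $y$ must still be large. To keep $\rho$ small, $y$ must then vanish on time. Since dimensions are integers, a constant fraction of the received packets lower $y$ by at most $k-j$. The source cannot see how many of these packets get through, and a surplus of them leaves $y$ too large. The next proposition makes this precise.

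**Proposition 2.** *Fix $\eta\in(0,1]$ and $\beta>1$, and put $L=3/\sqrt\eta$. There is $c>0$ such that the following holds for all large $n$, every code, all integers $s,r$ with $\sqrt n\le s\le r\le\sqrt n\ln n$, and every real $z$. If $\mathbb P(y_{n-s}\ge z)\ge\eta$, then*

$$
\mathbb P\Big(y_{n-s+r}\ge z-(k-j)(r+2L\sqrt r)\Big)\ \ge\ c\exp\left(-\frac{\beta r^2}{2p\kappa n}\right).
$$

*Proof.* See the Appendix. ∎

**Case 2.** Let $g=j-k\theta>0$. Take $\eta=1/2$, $\beta=2$, $s=r=\lceil\sqrt n\rceil$ and $z=(k-j+g/2)s$.

Suppose $\mathbb P(y_{n-s}\ge z)\ge1/2$. Then $y_n\ge gs/2-O(\sqrt s)$ with probability bounded away from zero. By (3), $\mathbb E\rho-n=\Omega(\sqrt n)$.

Otherwise, (2) gives $x_{n-s}\ge(k\theta+g/2)s$ with probability at least $1/2$. This event is independent of $\Pi_s$, whose mean is $\theta s$. Hence $\mathbb EH\ge gs/4$.

In both situations (4) gives a delay function of order at least $\sqrt n$.

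**Case 3.** Keep $\eta,\beta,s,r$ and take $z=(k-j)(s+2L\sqrt s)+\sqrt s$.

If $\mathbb P(y_{n-s}\ge z)\ge1/2$, then $y_n\ge\sqrt s$ with probability bounded away from zero. So $\mathbb E\rho-n=\Omega(\sqrt s)$.

Otherwise $x_{n-s}\ge js-(2kL+1)\sqrt s$ with probability at least $1/2$. Since $j=k\theta$, the independent variable $js-k\Pi_s$ is centered. By the central limit theorem it exceeds $(2kL+2)\sqrt s$ with probability bounded away from zero. So $\mathbb EH=\Omega(\sqrt s)$.

Either way $D_k(n)=\Omega(n^{1/4})$.

**Case 4.** Now $j=k$. Fix $\epsilon\in(0,1/4)$ and take

$$
\eta=\epsilon,\quad \beta=1+\epsilon,\quad z=1,\quad s=\lceil(1-2\epsilon)w\rceil,\quad r=\lceil(1-\epsilon)w\rceil .
$$

For large $n$ we have $\beta r^2/(2p\kappa n)\le\frac{1-\epsilon}4\ln n$ and $r-s\ge\sqrt n$.

If $\mathbb P(y_{n-s}\ge1)\ge\epsilon$, then Proposition 2 and (3) give

$$
\mathbb E\rho-n\ \ge\ (r-s)\,c\,n^{-(1-\epsilon)/4}\ \ge\ c\,n^{(1+\epsilon)/4},
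$$

which is of larger order than $\sqrt w$.

Otherwise $y_{n-s}=0$ with probability at least $1-\epsilon$. On this event (2) gives $x_{n-u}\ge ku$ for all $u\le s$, and so $H\ge kA_s$. The event is independent of $A_s$. By (4) and (7),

$$
\mathbb ET_n-\frac na\ \ge\ \frac{1-\epsilon}{a}\,(2+o(1))\sqrt{(1-2\epsilon)pw/\pi}.
$$

Letting $\epsilon\to0$ gives the stated lower bound.

### C. Proof of Theorem 1: upper bounds

The relay always acts as in (5), so we only describe the source.

**Case 1.** Write $W=X'\oplus Y'$ with $X\subseteq X'$ and $\dim X'=jn$. Every packet holds $j$ generic vectors of $X'$ and $k-j$ of $Y'$. Then $\rho=n$ and $x_{n-u}\le ju$. Since $j<k\theta$, (5) and (6) give $D_k(n)=O(1)$.

**A two-phase code for cases 2 and 4.** Up to a fixed time $t_1$, each packet holds $j$ generic vectors of $X$. After $t_1$ it holds $j-1$ of them. All remaining vectors are generic in $W$. Put

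$$
\mu=km-(j-1)n,\qquad N_1=C_1(0,t_1],\qquad Z=\mu-N_1 .
$$

Here $\mu=\Theta(n)$ and $\mu\le n$. The first $r$ received packets contain $P_r=(j-1)r+\min(r,N_1)$ vectors drawn from $X$, and

$$
\dim V_{\tau_r}=\min\{kn,\ \min(P_r,km)+kr-P_r\}.
$$

At $r=n+Z^-$ we have $r\ge N_1$ and

$$
kr-P_r=k(n-m)+(k-j+1)Z^-+Z\ge k(n-m).
$$

Therefore

$$
\rho\le n+Z^-. \tag{8}
$$

Also $x_{n-u}\le\min\{ku,(km-P_{n-u})^+\}$, where

$$
km-P_{n-u}=\max\{Z+(j-1)u,\ ju-(jn-km)\}.
$$

For $u\le n$ the last entry is at most $kmu/n\le k\alpha u$. Thus

$$
x_{n-u}\le\min\big\{ku,\ \max\{Z^++(j-1)u,\ k\alpha u\}\big\}. \tag{9}
$$

**Case 2.** Take $t_1=\lfloor\mu/a\rfloor$, so that $\mathbb E|Z|=O(\sqrt n)$. Since $j-1<k\alpha$, (9) gives $x_{n-u}\le k\alpha u+Z^+$. As $\alpha<\theta$, equations (5), (6) and (8) yield $D_k(n)=O(\sqrt n)$.

This calculation also shows what feedback would achieve. If the relay could send one acknowledgment on receiving its $\mu$th packet, the source could change phase at that moment. Then $Z=0$, and the delay function is bounded for every $k$ and every $\alpha<\theta$. Uncoded retransmission that serves $N^{(3)}$ first has the same rank evolution as this scheme with $k=1$.

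**Case 4.** Now $j=k$ and $\mu\le\kappa n$. Take $t_1=\lfloor(\mu-w)/a\rfloor$. Then $Z$ has mean $w+O(1)$ and variance at most $p\kappa n$. With $\lambda=w/(p\kappa n)$, the binomial moment generating function gives

$$
\ln\mathbb Ee^{\pm\lambda(Z-w)}\le\tfrac12\lambda^2p\kappa n+O(n\lambda^3+\lambda).
$$

The error term tends to zero. Using $v^+\le e^{\lambda v}/\lambda$ and $w^2/(2p\kappa n)=\frac14\ln n$, we obtain

$$
\mathbb EZ^-+\mathbb E(Z-2w)^+=O(n^{1/4})=o(\sqrt w). \tag{10}
$$

Put $d=k(1-\alpha)$, which lies in $(0,1)$. By (9), $x_{n-u}\le ku-d(u-Z^+)^+$. So for every integer $0\le s\le n$,

$$
H\le kA_s+(Z-s)^++\max_{s\le u\le n}\big[(k-d)(u-s)-k(\Pi_u-\Pi_s)\big].
$$

The last term has bounded mean by Kingman's inequality. Fix $\epsilon>0$. Apply the display with $s_1=\lceil(1+\epsilon)w\rceil$ when $Z\le s_1$, and with $s_2=\lceil2w\rceil$ otherwise. Cauchy–Schwarz and (10) give

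$$
\mathbb EH\le k\,\mathbb EA_{s_1}+k\big(\mathbb EA_{s_2}^2\cdot\mathbb P(Z>s_1)\big)^{1/2}+o(\sqrt w).
$$

Chebyshev's inequality shows that $\mathbb P(Z>s_1)\to0$, so by (7) the middle term is $o(\sqrt w)$. Combining (5), (7), (8) and (10), and letting $\epsilon\to0$, we get $D_k(n)\le(1+o(1))\frac2a\sqrt{pw/\pi}$.

**Case 3.** Here $k\alpha<j=k\theta<k$. The code of case 1 would load link 2 critically, so we reduce that load slightly near the end of the batch. Put

$$
\epsilon=n^{-1/4},\quad t_1=\Big\lfloor\frac{km-n^{3/5}}{ja}\Big\rfloor,\quad t_2=\Big\lfloor\frac{n-n^{2/3}}a\Big\rfloor,\quad \bar K=\lfloor\epsilon n^{2/3}\rfloor .
$$

For large $n$ we have $t_1<t_2$, and we can write $W=X'\oplus Y'$ with $X\subseteq X'$ and $\dim X'=jn-\bar K$. The source declares each slot after $t_2$ *light* independently with probability $\epsilon$. A packet holds

- $j$ generic vectors of $X$ in slots up to $t_1$;
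- $j$ generic vectors of $X'$ in later slots that are not light;
- $j-1$ generic vectors of $X'$ in light slots.

Its remaining vectors are generic in $Y'$.

Let $K_r$ count the light slots among the first $r$ successes. Given the erasures, $K_n$ is binomial with parameters $J=(n-C_1(0,t_2])^+$ and $\epsilon$. Since $\mathbb E|J-n^{2/3}|=O(\sqrt n)$,

$$
\mathbb E|K_n-\bar K|\le O(\epsilon\sqrt n)+\sqrt{\epsilon\,\mathbb EJ}+1=O(n^{1/4}). \tag{11}
$$

Let $\mathcal G$ be the event that the following three conditions hold:

- $0\le km-jC_1(0,t_1]\le2n^{3/5}$;
- $C_1(0,t_2]\le n-n^{2/3}/2$;
- $K_n-K_{n-u}\ge\epsilon u/2-n^{1/4}$ for all $u\le n^{2/3}/2$.

Given the second condition, $K_n-K_{n-u}$ is binomial with mean $\epsilon u$, and the third can fail only when $\epsilon u>2n^{1/4}$. Chernoff bounds therefore give $\mathbb P(\mathcal G^c)=O(n^{-2})$.

On $\mathcal G$ at most $km$ vectors drawn from $X$ are received, so none is wasted. Hence for $u\le n^{2/3}/2$,

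$$
x_{n-u}\le(ju+K_{n-u}-\bar K)^+\le(j-\epsilon/2)u+n^{1/4}+|K_n-\bar K|.
$$

For larger $u$, counting only the vectors drawn from $X$ gives

$$
x_{n-u}\le\max\{2n^{3/5},\,k\alpha u\}\le(j-\epsilon/2)u .
$$

Off $\mathcal G$ we use $x_{n-u}\le km$. Now (6) with $\gamma=j-\epsilon/2$, together with (11), gives $\mathbb EH=O(n^{1/4})$.

It remains to bound $\rho$. At time $\max(\tau_n,t_2)$ the relay lacks at most $|K_n-\bar K|$ dimensions on $\mathcal G$, and at most $kn$ otherwise. This time equals $\tau_n$ on $\mathcal G$ and is always at most $\tau_n+t_2$. Every later success that is not light supplies a new dimension, until the relay knows $W$. Hence

$$
\frac{\mathbb E\rho-n}{a}=\mathbb E\tau_\rho-\frac na=O(n^{1/4}).
$$

By (5), $D_k(n)=O(n^{1/4})$. This completes the proof of Theorem 1. ∎

## IV. General Line Networks

### A. Proof of Theorem 2: lower bounds

Suppose that $j_i/k\ge\theta_i$ for some $i>\star$. Uniqueness of the bottleneck gives $\alpha_i/\alpha_\star<\theta_i\le1$. Condition on the shared randomness and on all erasures before link $\star$. Work modulo the coordinates of the packets that need not cross link $\star$.

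The packets offered to link $\star$ are now fixed subspaces $U_t$ of a space of dimension $km_\star$. Let $V_t$ be the space of $N^{(\star+1)}$, and let $X$ belong to the packets that must cross link $i$. At time $T_n$ the space $V_{T_n}$ is everything, and $N^{(i+1)}$ knows $X$. Moreover, whatever crosses link $i$ by slot $v$ lies in $V_v$.

These are the only properties of the relays used in proving (4). Section III-B therefore applies with

$$
(n,m,a,b,\alpha)\ \text{ replaced by }\ (m_\star,m_i,a_\star,a_i,\alpha_i/\alpha_\star).
$$

This gives both lower bounds of Theorem 2.

### B. Proof of Theorem 2: upper bounds

We divide the data into separately coded *streams*. A stream of at most $K$ symbols crosses links $1,\dots,h$. In slot $t$, link $i$ delivers $c_i(t)\in\{0,\dots,k\}$ generic combinations of what its sender knows about the stream. The $c_i(t)$ are independent, and their laws do not depend on $t$. Let $T'$ be the time at which $N^{(h+1)}$, and hence every earlier node, can decode the stream.

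**Proposition 3.**

*(a) Suppose $\star\le h$ and $c_\star(t)$ is Bernoulli, with a positive mean smaller than that of every other $c_i(t)$. Let $\tau$ be the time at which link $\star$ has delivered $K$ combinations. Then $\mathbb E(T'-\tau)^+$ is bounded uniformly in $K$.*

*(b) Suppose every $c_i(t)$ has mean at least $\nu>0$, and fix $\epsilon>0$. There is $c>0$, independent of $K$, such that $\mathbb P(T'>t)\le(t+1)^he^{-ct}$ for all $t\ge(1+\epsilon)K/\nu$.*

*Proof.* See the Appendix. ∎

**The bound $O(\sqrt n)$.** Use one stream per receiver, with whole packets as symbols. If a receiver beyond link $i$ wants a fraction $f$ of the batch, link $i$ gives each slot to its stream with probability $f/\alpha_i$. That stream has mean capacity $fa_i/\alpha_i$ on link $i$.

A stream that crosses link $\star$ satisfies part (a). Its time $\tau$ has mean $m_\star/a_\star+O(1)$ and variance $O(n)$. For a stream that ends before link $\star$, part (b) and uniqueness of the bottleneck give a constant $\zeta>0$ with

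$$
\mathbb E\big(T'-(1-\zeta)m_\star/a_\star\big)^+=o(1). \tag{12}
$$

The maximum over the at most $\ell$ streams therefore has mean at most $m_\star/a_\star+O(\sqrt n)$.

**The bound $O(1)$.** Assume $j_i/k<\theta_i$ for all $i>\star$. Treat the receivers before link $\star$ as above. List the other $km_\star$ pieces with the farthest destination first. Cut the list into $k$ consecutive streams, filling each to $K=m_\star+1$ pieces before starting the next. Since $km_i\le j_i\alpha_\star n\le j_iK$, only the first $j_i$ of these streams need to cross a link $i>\star$. Allocate the links as follows.

- Link $\star$ gives each of the $k$ streams one position in every packet. Each has Bernoulli capacity with mean $a_\star$.
- A link $i>\star$ gives each whole packet to one of the first $j_i$ streams, chosen uniformly. Each has mean capacity $ka_i/j_i>a_\star$.
- A link $i<\star$ gives a whole packet to each of the $k$ streams with probability $\alpha_\star/(k\alpha_i)$. Each has mean capacity $a_i\alpha_\star/\alpha_i>a_\star$.

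Part (a) applies to all $k$ streams with the *same* time $\tau$, namely the $K$th success on link $\star$. Its mean is $(m_\star+1)/a_\star$. By (12) and a Chernoff bound for $\tau$, the remaining streams have $\mathbb E(T'-\tau)^+=o(1)$. Summing over all streams gives

$$
\mathbb ET_n\le\mathbb E\tau+\sum\mathbb E(T'-\tau)^+=\frac{m_\star}{a_\star}+O(1).\qquad∎
$$

## V. Discussion and Conclusions

With one receiver, a unique bottleneck makes the delay function bounded, and scalar coding fully replaces feedback [1]. Both statements can fail on the smallest line with two receivers. For two hops with the bottleneck first, the least dimension that restores boundedness is the least denominator of a fraction in $[\alpha,\theta)$. Every $k\ge1/(\theta-\alpha)$ suffices, but no single $k$ serves all such networks. A larger field cannot compensate for an unsuitable $k$, whereas one acknowledgment during the batch can.

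Several questions remain open. We have not found the leading constants in cases 2 and 3 of Theorem 1. On longer lines where the criterion fails only through equalities, our bounds leave a gap between $n^{1/4}$ and $\sqrt n$. Finally, the converse uses integrality of dimension, so it does not cover nonlinear codes over a small alphabet.

## Appendix

**Proof of Proposition 1.** At time $T_n$ the relay knows its own packets. It also knows $X$, because $N^{(3)}$ does. Thus $T_n\ge\tau_\rho\ge\tau_n$. Wald's identity gives $\mathbb E\tau_\rho=\mathbb E\rho/a$, which proves the first bound in (4).

Let $v\le T_n$. The final space of $N^{(3)}$ contains $X$. It lies in the span of $V_v$ and the packets that cross link 2 after slot $v$. Hence $kC_2(v,T_n]\ge x(v)$. Taking $v=\tau_{n-u}$ and maximizing over $u$ gives

$$
kC_2(\tau_n,T_n]\ge H .
$$

The erasures of link 2 after $\tau_n$ are independent of $H$. So $\mathbb E(T_n-\tau_n)\ge\mathbb EH/(kb)$, which is the second bound.

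For (5), let $x'(t)$ be the number of dimensions of $X$ that $N^{(3)}$ lacks after slot $t$. Then $x'(0)=x(0)$ and

$$
x'(t)=\max\{x(t),\ x'(t-1)-kC_2(t-1,t]\}.
$$

Therefore $x'(\tau_n)=\max_{0\le v\le\tau_n}\{x(v)-kC_2(v,\tau_n]\}$. The term with $v=\tau_n$ is at most $H$. A term with $\tau_r\le v<\tau_{r+1}$ is at most $x_{r+1}+k-k\Pi_{n-r-1}$. So $x'(\tau_n)\le H+k$.

After $\tau_\rho$, each success on link 2 lowers $x'$ by $k$ or makes it zero. At most $H/k+2$ further successes are needed, and (5) follows. ∎

**Proof of Proposition 2.** For a finite set $S$ of slots, put

$$
Y(S)=kn-\dim\Big(X+\sum_{t\in S}U_t\Big).
$$

By submodularity of dimension, the decrease $Y(S)-Y(S\cup\{t\})$ cannot grow when $S$ is enlarged. For a success pattern $\xi\in\{0,1\}^{\mathbb N}$ of link 1, let $S_i(\xi)$ be the set of its first $i$ successes. Then $y_i=Y(S_i(\xi))$.

*Weak slots.* Call slot $t$ *weak* for $\xi$ if adding $t$ to the successes of $\xi$ before $t$ lowers $Y$ by at most $k-j$. This depends only on $\xi_1,\dots,\xi_{t-1}$. A success in any other slot lowers $Y$ by at least $k-j+1$. Since $Y(\emptyset)=k(n-m)$, every pattern has at most

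$$
\frac{k(n-m)}{k-j+1}=(1-\kappa)n+O(1) \tag{13}
$$

successes in slots that are not weak. In particular, a pattern with infinitely many successes has infinitely many weak slots.

*Coupling.* Put

$$
M=\lfloor(\kappa n-n^{2/3})/a\rfloor,\qquad \delta=(r+L\sqrt r)/M .
$$

Let $\omega_1,\omega_2,\dots$ be independent and uniform on $[0,1]$, and let $\xi_t=\mathbf 1\{\omega_t\le a\}$. Build a second pattern $\xi'$ in time order, and call its first $M$ weak slots *boosted*. Set $\xi'_t=\mathbf 1\{\omega_t\le a+\delta\}$ in boosted slots, and $\xi'_t=\xi_t$ elsewhere.

Let $R$ be the set of slots where the two patterns differ, and let $B$ count the successes of $\xi'$ in boosted slots. Whether a slot is boosted is decided by the past. So $|R|$ and $B$ are binomial with parameters $(M,\delta)$ and $(M,a+\delta)$. For large $n$, Chebyshev's inequality shows that each of the conditions

$$
r\le|R|\le r+2L\sqrt r,\qquad B\le\kappa n-n^{2/3}/2
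$$

fails with probability at most $\eta/4$. Thus, with probability at least $\eta/2$, both hold and $Y(S_{n-s}(\xi))\ge z$. Assume that this happens.

By the time $\xi$ has $n-s$ successes, $\xi'$ has at least as many. By (13), at least $\kappa n-s-O(1)>B$ of them lie in weak slots. Some weak slot up to that time is therefore not boosted, so all boosted slots have already occurred. Since $|R|\ge r$,

$$
S_{n-s+r}(\xi')\subseteq S_{n-s}(\xi)\cup R .
$$

Add the elements of $R$ to $S_{n-s}(\xi)$ in increasing order. When $t$ is added, the current set contains every success of $\xi'$ before $t$. As $t$ is weak for $\xi'$, the value of $Y$ falls by at most $k-j$. Hence

$$
Y(S_{n-s+r}(\xi'))\ge z-(k-j)(r+2L\sqrt r). \tag{14}
$$

Let $\mathcal E$ be the set of patterns satisfying (14). We have shown that $\mathbb P(\xi'\in\mathcal E)\ge\eta/2$.

*Change of measure.* For any pattern, let $B(\cdot)$ count the successes in its own first $M$ weak slots. The law of $\xi'$ has density

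$$
\Lambda=(1+\delta/a)^{B(\cdot)}(1-\delta/p)^{M-B(\cdot)}
$$

with respect to the law of $\xi$, and $B(\xi)$ is binomial with parameters $(M,a)$. Fix $\gamma\in(1,\beta)$. Then

$$
\mathbb E\Lambda(\xi)^\gamma=\big[a(1+\delta/a)^\gamma+p(1-\delta/p)^\gamma\big]^M=\exp\left(\frac{\gamma(\gamma-1)M\delta^2}{2ap}+O(M\delta^3)\right).
$$

Uniformly in the allowed range of $r$, we have $M\delta^3\to0$ and $M\delta^2/a=(1+o(1))r^2/(\kappa n)$. Hölder's inequality gives

$$
\eta/2\le\big(\mathbb E\Lambda(\xi)^\gamma\big)^{1/\gamma}\,\mathbb P(\xi\in\mathcal E)^{1-1/\gamma}.
$$

Rearranging,

$$
\mathbb P(\xi\in\mathcal E)\ge(\eta/2)^{\gamma/(\gamma-1)}\exp\left(-\frac{(\gamma+o(1))r^2}{2p\kappa n}\right).
$$

Since $\gamma<\beta$, the proposition follows. ∎

**Proof of Proposition 3.** A shorter stream finishes no later, so assume there are exactly $K$ symbols. Write $c_i(v,t]=c_i(v+1)+\dots+c_i(t)$. The rank at $N^{(i+1)}$ starts at zero and obeys

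$$
r_i(t)=\min\{r_{i-1}(t),\ r_i(t-1)+c_i(t)\},\qquad r_0\equiv K .
$$

By induction, $T'>t$ exactly when some cut $0=t_0\le t_1\le\dots\le t_h=t$ has

$$
\sum_{i=1}^hc_i(t_{i-1},t_i]<K. \tag{15}
$$

There are at most $(t+1)^h$ cuts, and each sum in (15) has $t$ independent bounded terms. Hoeffding's inequality and a union bound prove (b).

For (a), let $\nu=\mathbb Ec_\star(1)$. Choose $\lambda>0$ so small that

$$
\phi_i=\mathbb Ee^{\lambda(c_\star(1)-c_i(1))}<1\quad\text{for all }i\ne\star .
$$

Describe a cut by $t$ and the lengths $L_i=t_i-t_{i-1}$ for $i\ne\star$. Put

$$
F=\sum_{i\ne\star}c_\star(t_{i-1},t_i],\qquad \Delta=F-\sum_{i\ne\star}c_i(t_{i-1},t_i],\qquad G=c_\star(t_{\star-1},t_\star].
$$

If $\tau\le t$ and (15) holds, then $K-F\le G<K-F+\Delta$.

Fix the lengths $L_i$. The law of $(F,\Delta)$ does not depend on $t$. The variable $G$ is independent of this pair and is binomial with parameters $t-\sum_{i\ne\star}L_i$ and $\nu$. For each integer $g\ge0$, summing $\mathbb P(G=g)$ over $t$ gives $1/\nu$. The probabilities of the event above therefore sum over $t$ to at most

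$$
\frac{\mathbb E\Delta^+}{\nu}\le\frac{\mathbb Ee^{\lambda\Delta}}{\lambda\nu}=\frac1{\lambda\nu}\prod_{i\ne\star}\phi_i^{L_i}.
$$

Summing over the lengths gives

$$
\mathbb E(T'-\tau)^+=\sum_t\mathbb P(\tau\le t<T')\le\frac1{\lambda\nu}\prod_{i\ne\star}\frac1{1-\phi_i},
$$

which does not depend on $K$. ∎
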